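# The Round Complexity of Nonconvex Partial Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many communication rounds are needed to find approximate KKT points of nonconvex partial consensus problems, in the worst case over bounded-degree networks of all sizes. The local objectives are coercive and weakly convex, the edge maps are bounded, and a feasible starting point with bounded objective gap is given. For the KKT system with dual perturbation $\beta\in[0,1]$, which is the target of the Perturbed Proximal Gradient ADMM, the answer is $\Theta(\epsilon^{-2}(\epsilon+\sqrt\beta)^{-1})$. In particular, $\epsilon$-KKT points take $\Theta(\epsilon^{-3})$ rounds. The lower bound uses no oracle model: it holds for randomized algorithms with unlimited computation and messages of unlimited length. Its instances have smooth objectives, equality constraints, and at most ten variables per agent. On rings and bounded-degree planar networks, $\epsilon$-KKT points take only $\epsilon^{-2}$ rounds, up to a logarithmic factor.

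## I. Introduction

In many networked systems, neighboring agents must satisfy linear relations without agreeing on all of their variables. On a graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N$ agents, this gives the partial consensus problem
$$\min_{\mathbf x}\ F(\mathbf x)=\sum_{i\in\mathcal V}f_i(x_i),\quad \text{s.t. } A_{ij}x_i+A_{ji}x_j\in\mathcal C_e,\quad e=(i,j)\in\mathcal E, \tag{1}$$
where $x_i\in\mathbb R^{n_i}$. Let $\mathbf A$ stack the edge maps, let $\mathcal C=\prod_e\mathcal C_e$, and let $H$ be the indicator function of $-\mathcal C$. Then (1) is the two-block problem of minimizing $F(\mathbf x)+H(\mathbf z)$ subject to $\mathbf{Ax}+\mathbf z=\mathbf 0$.

The usual analysis of nonconvex ADMM needs a range inclusion and a smooth last block [2], and $H$ is not smooth. Zhou, Shi, Guo, Cao and Abdel-Aty [1] avoid both requirements by discounting the multiplier with a parameter $\beta>0$. Applied to (1), their Perturbed Proximal Gradient ADMM (PPG-ADMM) uses a constant number of rounds per iteration. It reaches an $\epsilon$-AKKT point, where feasibility is replaced by $\|\mathbf{Ax}+\mathbf z+\beta\boldsymbol\lambda\|\le\epsilon$, within $K=\zeta^2/\epsilon^2$ iterations. For $\epsilon$-KKT points, they take $\beta=1/K$ and state a bound of the same form. No spectral gap of the network is assumed.

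However, $\zeta$ depends on $\beta$. It is therefore unclear whether $\mathcal O(\epsilon^{-2})$ rounds suffice for an $\epsilon$-KKT point, with this method or with any other. We settle the question in the LOCAL model [3], where agents may even send each other their entire objective functions. Under Assumptions 1 and 2 below, the contributions are the following.

**A Lower Bound for All Algorithms.** Every algorithm needs $\Omega(\epsilon^{-2}(\epsilon+\sqrt\beta)^{-1})$ rounds on some network of degree at most 14, with at most ten variables per agent. Hence no modification of PPG-ADMM can guarantee an $\epsilon$-KKT point in $o(\epsilon^{-3})$ rounds uniformly over networks.

**Tightness for Every Perturbation.** An accelerated penalty scheme matches the bound for all $\beta\in[0,1]$, with no logarithmic loss. It sends one vector to each neighbor per round, so longer messages do not help in the worst case.

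**Dependence on the Topology.** On rings, the topology used in the experiment of [1], and on bounded-degree planar networks, the complexity of $\epsilon$-KKT points lies between $\Omega(\epsilon^{-2})$ and $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$. The same analysis shows that networks requiring order $\epsilon^{-3}$ rounds must be very large.

**TABLE I.** Some lower bounds for first-order stationarity ($\kappa$ is a condition number).

| Reference | Problem | Algorithms covered | Bound |
|---|---|---|---|
| [4] | Unconstrained | Oracle-based | $\epsilon^{-2}$ |
| [5] | Consensus, spectral gap $\xi$ | First-order, linear span | $\xi^{-1/2}\epsilon^{-2}$ |
| [6] | Affinely constrained | First-order, linear span | $\kappa\epsilon^{-2}$ |
| [7] | Minimax, bounded dual domain | Zero-respecting | $\epsilon^{-5/2}$ |
| [7], [9], [10] | Minimax, strongly concave | Zero-respecting or linear span | $\sqrt\kappa\,\epsilon^{-2}$ |
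| This paper | Problem (1), $n_i\le10$ | All decentralized algorithms | $\epsilon^{-2}(\epsilon+\sqrt\beta)^{-1}$ |

### Related Work

The earlier bounds in TABLE I use zero-chains, functions whose coordinates an oracle reveals one at a time [4]. Slowing each step of a chain by a long path or an ill-conditioned block is the idea of [8], [5], [9], [10]. We use both ideas. Our proof that a truncation is mostly inactive at approximate KKT points plays a role similar to the inactivity argument for norm constraints in [7]. The exponent 3 also appears in oracle bounds for Moreau-envelope stationarity of nonconvex–concave problems [7], [11], [12], which is a different criterion. Lower bounds for first-order methods on strongly convex problems with coupled constraints are given in [13].

These arguments restrict how an algorithm learns the objective. In particular, agents may not exchange whole functions, a difference from the LOCAL model that is noted in [14]. Without this restriction, an agent could simply read off the end of a zero-chain.

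In the LOCAL model, indistinguishability on graphs of large girth is a classical technique [3], [15]. The closest work we know is [16], which finds locally optimal labelings of discrete potential problems on bounded-degree graphs in polylogarithmically many rounds, by optimizing over clusters. Its new lower bound uses growing degree and does not concern an accuracy parameter. Our edge constraints are of the sheaf type considered in [17], and hiding vertex labels behind their differences comes from group synchronization [18]. Our matching upper bound is a fixed-budget version of the accelerated penalty approach of [19], and we claim no novelty for that method.

**Notations:** Norms are Euclidean or spectral, and $\partial$ is the limiting subdifferential. The letter $C$ denotes positive absolute constants that may change between occurrences. We fix a nondecreasing $C^\infty$ function $s$ with $s=0$ on $(-\infty,0]$ and $s=1$ on $[1,\infty)$.

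## II. Preliminaries

This section fixes the solution concept and the model, and states three known results.

**Definition 1** (Perturbed KKT Point): A triple $(\mathbf x,\mathbf z,\boldsymbol\lambda)$ is an *$(\epsilon,\beta)$-point* if
$$\operatorname{dist}(\mathbf A^\top\boldsymbol\lambda,\partial F(\mathbf x))\le\epsilon,\quad \operatorname{dist}(\boldsymbol\lambda,\partial H(\mathbf z))\le\epsilon,\quad \|\mathbf{Ax}+\mathbf z+\beta\boldsymbol\lambda\|\le\epsilon .$$

This is the $\epsilon$-AKKT point of [1] when $\beta>0$, and the $\epsilon$-KKT point when $\beta=0$. If $\mathcal C=\{\mathbf 0\}$, the middle condition says exactly that $\mathbf z=\mathbf 0$.

**Definition 2** (Decentralized Algorithm): The *data* of agent $i$ are $f_i$ and the matrices and sets on its incident edges. All agents know $\mathcal G$, their own position, $\epsilon$, $\beta$, and a shared random seed. After $r$ rounds, agent $i$ outputs $x_i$ as an arbitrary function of this information and of the data within distance $r$, measurable in the seed. A designated endpoint of each edge outputs $z_e$ and $\lambda_e$ in the same way.

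Every synchronous message-passing algorithm has this form.

**Lemma 1** ([20], [21]): There are connected 6-regular graphs $\mathcal X$ of arbitrarily large girth and size, with edge signs $\tau_{vv'}\in\{\pm1\}$, such that every real vector $(a_v)$ with mean $\bar a$ satisfies
$$\sum_{vv'}(a_v-a_{v'})^2\ge\sum_v(a_v-\bar a)^2,\qquad \sum_{vv'}(a_v-\tau_{vv'}a_{v'})^2\ge\sum_v a_v^2. \tag{2}$$

The sums on the left run over edges. Indeed, the graphs of [20] have second adjacency eigenvalue at most $2\sqrt5$. By [21], every 6-regular graph has a signing whose largest adjacency eigenvalue is at most $2\sqrt5$. Finally, $6-2\sqrt5>1$.

**Lemma 2** ([22, Theorem 4.4]): Let $\Psi$ be the sum of an $\ell$-smooth convex function and a closed proper convex function, with minimizer $\mathbf y^*$. Then $m$ steps of FISTA from $\mathbf y^0$ give $\Psi(\mathbf y^m)-\Psi(\mathbf y^*)\le2\ell\|\mathbf y^0-\mathbf y^*\|^2/(m+1)^2$.

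**Lemma 3** ([23]–[25]): For every graph and every $D\ge1$, there is a random partition of the vertices into clusters of diameter at most $D$ in the graph metric, such that each ball of radius $t$ is split with probability at most $\alpha t/D$. Here $\alpha=\mathcal O(\log N)$ in general, and $\alpha=\mathcal O(1)$ for planar graphs.

## III. Instance Development

We work with the following normalized class.

**Assumption 1** (Constraints): The graph has maximum degree at most 14, $\|A_{ij}\|\le1$, and each $\mathcal C_e$ is closed, convex and contains $0$.

**Assumption 2** (Objective): Each $f_i$ is closed, proper and coercive, and $f_i+\frac12\|\cdot\|^2$ is convex. Moreover, $F(\mathbf 0)-\inf F\le1$.

The upper bounds below hold for any fixed degree bound. By rescaling, a gap $\Delta$ in place of 1 replaces $\epsilon$ by $\epsilon/\sqrt\Delta$. Taking $\Delta=N$ shows that all results also hold for root-mean-square residuals when the average gap per agent is at most 1.

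The construction has three stages. The first forces a signal to travel along most of a family of long chains. The second gives this signal a direction in the plane, and the third hides the direction. Fix integers $n,T\ge1$, a number $\delta\in(0,1]$, and a graph $\mathcal X$ from Lemma 1 with $M$ vertices and girth greater than $4nT$.

### A. The base instance

By Petersen's theorem, $\mathcal X$ has a spanning collection of disjoint cycles. Orient them, and let $\pi$ be the successor map. Every orbit of $\pi^n$ has more than $4T$ elements. We can therefore partition the vertices into *chains*
$$y_0,\ y_1=\pi^ny_0,\ \dots,\ y_t=\pi^{nt}y_0,\qquad T\le t\le2T.$$
There are at least $M/(3T)$ chains. We call the vertices of $\mathcal X$ *hubs*. In a chain, $y_0$ is the *source*, $y_t$ is the *terminal*, and the other hubs are *inner*.

The base graph $\mathcal G_0$ consists of $\mathcal X$ and, for each two consecutive hubs $y,y'$ of a chain, a new path from $y$ to $y'$ through $n$ *relays*. We call this path a *wire* and regard its relays as members of the chain.

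Sending the $k$th relay to $\pi^ky$ defines a map $\mathcal G_0\to\mathcal X$ that does not increase distances. A path in $\mathcal X$ shorter than half the girth is a shortest path. Hence, in every chain,
$$\operatorname{dist}_{\mathcal G_0}(y_0,y_t)\ge nT. \tag{3}$$

Hub $y$ holds scalars $w_y,u_y$ and six *flows* $\varphi_{y,e}$, one for each incident edge of $\mathcal X$. Each relay holds one scalar $\xi$. The constraints $\mathbf A_0\mathbf x=\mathbf 0$ are $\varphi_{y,e}+\varphi_{y',e}=0$ on each edge $e=yy'$ of $\mathcal X$, and
$$u_y/\sqrt n-\xi_1=0,\qquad \xi_k-\xi_{k+1}=0\ \ (1\le k<n),\qquad \xi_n-w_{y'}/\sqrt n=0 \tag{4}$$
on each wire from $y$ to $y'$.

Let $h(w)=\int_{-\infty}^w s(t-2)\,dt$, and define
$$g_y(w,u)=\begin{cases}-u,&y\text{ a source},\\ h(w)-u+(1-s(w-1))(1+\tanh u)-1,&y\text{ inner},\\ h(w),&y\text{ a terminal}.\end{cases}$$
The following properties are immediate from these formulas.

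- **(G1)** The first and second derivatives of $g_y$ are bounded, and so is $w\,\partial_wg_y+u\,\partial_ug_y-g_y$.
- **(G2)** Inner hubs have $g_y\ge w-u-4$, and terminals have $g_y\ge w-3$.
- **(G3)** If $w\le2$, then $\partial_wg_y\le0$. If $y$ is a source, or $y$ is inner and $w>2$, then $\partial_ug_y=-1$.
- **(G4)** $g_y(0,0)=0$, and $\nabla g_y(0,0)=0$ unless $y$ is a source.

Since $g_y$ may be unbounded below, we truncate it. For an absolute constant $B>0$ chosen in Proposition 1, let $\Gamma(\sigma)=\int_0^\sigma s(t+B+1)\,dt$. Then $\Gamma\ge-B-1$, $0\le\Gamma'\le1$, and $\Gamma'=1$ on $[-B,\infty)$. The base objective is
$$F_0(\mathbf x)=\Phi(\mathbf x)+\frac{\delta^2}2\|\mathbf x\|^2,\qquad \Phi=\sum_y\Gamma(\sigma_y),\qquad \sigma_y=g_y(w_y,u_y)+\sum_{e\ni y}\varphi_{y,e}. \tag{5}$$
It is a sum of local functions. The flows will force the slopes $\Gamma'(\sigma_y)$ to be nearly equal, so that the truncation cannot be used to cut many chains.

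### B. The lifted instance

Let $\mathcal G$ be the Cartesian product of $\mathcal G_0$ and $\mathcal X$. Its agents are pairs $(i,v)$, and we call $v$ the *layer*. Its maximum degree is at most $8+6=14$.

Replace the *chain variables* $w,u,\xi$ by vectors $W,U,\Xi\in\mathbb R^2$, and keep the flows scalar. Each agent then has at most ten variables. The constraint matrix $\hat{\mathbf A}=[\mathbf A_1;\mathbf A_2]$ has two parts.

1. $\mathbf A_1$ imposes the base constraints within each layer, with (4) read in $\mathbb R^2$.
2. $\mathbf A_2$ imposes $x_{i,v}-D_{vv'}x_{i,v'}=0$ for each base agent $i$ and each edge $vv'$ of $\mathcal X$, oriented arbitrarily. The matrix $D_{vv'}$ multiplies the second component of each chain variable by $\tau_{vv'}$ and fixes all other entries.

Let $Q$ be the rotation of the plane by $2\pi/3$, and let $e_k=Q^k(1,0)^\top$ for $k\in\mathbb Z_3$. For $Z=(W,U)$, write $P_kZ=(\langle e_k,W\rangle,\langle e_k,U\rangle)$. At sources, set $\hat g_y(Z)=-\langle e_0,U\rangle$. At other hubs, set $\hat g_y(0)=0$ and
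$$\hat g_y(Z)=\sum_{k\in\mathbb Z_3}s\!\left(\frac{4\|P_kZ\|^2}{\|Z\|^2}-2\right)g_y(P_kZ),\qquad Z\ne0. \tag{6}$$

**Lemma 4:** The function (6) is invariant under $(W,U)\mapsto(QW,QU)$. Its gradient is bounded and Lipschitz, with absolute constants. At $Z=(we_0,ue_0)$, its value is $g_y(w,u)$ and its gradient is $(\partial_wg_y\,e_0,\ \partial_ug_y\,e_0)$.

*Proof:* The rotation permutes the summands. Each cutoff factor is smooth away from $0$ and homogeneous of degree zero, so its $j$th derivatives are at most $C\|Z\|^{-j}$ for $j=1,2$. By (G1) and (G4),
$$|g_y(P_kZ)|\le C\min\{\|Z\|,\|Z\|^2\},\qquad\|\nabla g_y(P_kZ)\|\le C\min\{1,\|Z\|\}.$$
The product rule gives $\|\nabla\hat g_y\|\le C\min\{1,\|Z\|\}$ and $\|\nabla^2\hat g_y\|\le C$ for $Z\neq0$. Thus $\nabla\hat g_y(0)=0$, and the gradient is globally Lipschitz.

At a nonzero point $(we_0,ue_0)$, the ratios $\|P_kZ\|^2/\|Z\|^2$ are $1,\frac14,\frac14$. Hence $\hat g_y=g_y\circ P_0$ near that point. At the origin, the last claim follows from (G4). ∎

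Let $\hat F$ be the sum over all layers of (5), with $\hat g_y$ in place of $g_y$. Its local functions are coercive and $L_0$-smooth for an absolute constant $L_0$, which we take to be at least $B+1$. There are $M^2$ hubs in total, so
$$\hat F(\mathbf 0)-\inf\hat F\le L_0M^2. \tag{7}$$

### C. Hiding the direction

For every chain $c$ and layer $v$, draw an independent uniform *label* $k_{c,v}\in\mathbb Z_3$. Change coordinates by applying $Q^{k_{c,v}}$ to all chain variables of chain $c$ in layer $v$. Apply the same rotation to the corresponding constraint rows within layer $v$ and on edges oriented out of $v$. These changes are orthogonal, so they preserve all residual norms.

The constraints within layers are unchanged. By Lemma 4, so are the objectives of all agents other than sources. The labels enter the data in only two places.

- The objective of the source of chain $c$ in layer $v$ depends on $k_{c,v}$.
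- On the chain variables of $c$, the matrix $D_{vv'}$ becomes
$$Q^{k_{c,v}}D_{vv'}Q^{-k_{c,v'}}=Q^{\,k_{c,v}-\tau_{vv'}k_{c,v'}}D_{vv'}. \tag{8}$$

**Remark 1:** By (2), feasibility confines the variables of chain $c$ in layer $v$ to the line spanned by $e_{k_{c,v}}$. The constraints single out this line only through cycles of $\mathcal X$, all of which are long. An agent that sees neither such a cycle nor a source of its own chain faces three symmetric alternatives.

## IV. Complexity Analysis

We first show that approximate solutions of the base instance activate most terminals. We then transfer this to the lifted instance, and show that a fast algorithm cannot activate them in the right directions.

**Proposition 1:** There are absolute constants $B>0$ and $c_1\in(0,1/12]$ with the following property. Let $b\ge0$, $n\delta\le1$, $bn^2\le1$ and $T\delta^2\le c_1$. Suppose that
$$\mathbf p=\nabla F_0(\mathbf x)-\mathbf A_0^\top\boldsymbol\lambda,\qquad\mathbf q=\mathbf A_0\mathbf x+b\boldsymbol\lambda$$
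both have norm at most $\delta\sqrt M$. Then at least three quarters of the terminals satisfy $w_y>2$.

*Proof:* Let $\tilde{\mathbf x}$ be the orthogonal projection of $\mathbf x$ onto $\ker\mathbf A_0$, and put $\mu_y=\Gamma'(\sigma_y(\mathbf x))\in[0,1]$. By (G1), $\|\nabla\Phi\|\le C\sqrt M$. No constant $C$ in this proof depends on $B$.

(i) **Distance to the Feasible Set.** Consider a wire from $y$ to $y'$, and let $\mathbf r\in\mathbb R^{n+1}$ be its residual in (4). Summing along the wire gives
$$|\xi_k-u_y/\sqrt n|\le\sqrt{n+1}\,\|\mathbf r\|,\qquad|w_{y'}-u_y|\le\sqrt{n(n+1)}\,\|\mathbf r\|.$$
So its variables are within squared distance $2n(n+1)\|\mathbf r\|^2\le4n^2\|\mathbf r\|^2$ of a solution of (4). A flow constraint with residual $r$ can be repaired at squared distance $r^2/2$. These blocks involve disjoint variables, and hence
$$\|\mathbf x-\tilde{\mathbf x}\|\le2n\|\mathbf A_0\mathbf x\|.$$
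Since $\langle\mathbf x,\mathbf x-\tilde{\mathbf x}\rangle\ge0$, we obtain
$$\begin{aligned}\|\mathbf A_0\mathbf x\|^2&=\langle\mathbf q,\mathbf A_0\mathbf x\rangle-b\langle\nabla\Phi(\mathbf x)+\delta^2\mathbf x-\mathbf p,\ \mathbf x-\tilde{\mathbf x}\rangle\\&\le(\delta+Cbn)\sqrt M\,\|\mathbf A_0\mathbf x\|.\end{aligned}$$
Therefore
$$\|\mathbf x-\tilde{\mathbf x}\|\le2n(\delta+Cbn)\sqrt M\le C\sqrt M. \tag{9}$$

(ii) **Control of the Truncation.** At $\tilde{\mathbf x}$, the flows cancel in pairs and $u_y=w_{y'}$ on every wire. The bounds (G2) then telescope along each chain, giving $\sum_y\sigma_y(\tilde{\mathbf x})\ge-4M$. By (G1), (9) and the Cauchy–Schwarz inequality, $\sum_y\sigma_y(\mathbf x)\ge-CM$.

If $\mu_y<1$, then $\sigma_y(\mathbf x)<-B$. Consequently
$$\sum_y\mu_y\sigma_y(\mathbf x)\ge-CM+B\sum_y(1-\mu_y).$$
By (9) and the last part of (G1),
$$\langle\nabla\Phi(\mathbf x),\tilde{\mathbf x}\rangle\ge\langle\nabla\Phi(\mathbf x),\mathbf x\rangle-CM\ge\sum_y\mu_y\sigma_y(\mathbf x)-CM.$$
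On the other hand, $\mathbf A_0\tilde{\mathbf x}=\mathbf 0$ implies
$$\langle\nabla\Phi(\mathbf x),\tilde{\mathbf x}\rangle+\delta^2\|\tilde{\mathbf x}\|^2=\langle\mathbf p,\tilde{\mathbf x}\rangle\le\frac M2+\frac{\delta^2}2\|\tilde{\mathbf x}\|^2.$$
Combining the last three displays yields
$$B\sum_y(1-\mu_y)+\frac{\delta^2}2\|\tilde{\mathbf x}\|^2\le C_*M$$
for an absolute constant $C_*$ independent of $B$. Choose $B=2C_*$, and let $\bar\mu$ be the mean of the $\mu_y$. Using (9) again, we get
$$\bar\mu\ge\tfrac12,\qquad\|\mathbf p-\delta^2\mathbf x\|\le C\delta\sqrt M. \tag{10}$$

(iii) **Propagation Along the Chains.** Every $\mathbf t\in\ker\mathbf A_0$ satisfies $\langle\nabla\Phi(\mathbf x),\mathbf t\rangle=\langle\mathbf p-\delta^2\mathbf x,\mathbf t\rangle$. We use two kinds of such vectors. For each edge of $\mathcal X$, take entries $1$ and $-1$ on its two flows. For each wire from $y$ to $y'$, take entries $1$ on $u_y$ and $w_{y'}$, and $1/\sqrt n$ on its relays.

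These vectors have disjoint supports and squared norms 2 or 3. Bessel's inequality and (10) give
$$\sum_{\text{edges }yy'}(\mu_y-\mu_{y'})^2+\sum_{\text{wires }y\to y'}\big(\mu_y\,\partial_ug_y+\mu_{y'}\,\partial_wg_{y'}\big)^2\le C\delta^2M. \tag{11}$$
By (2), the first sum bounds $\sum_y(\mu_y-\bar\mu)^2$. Hence at most $C\delta^2M$ hubs have $\mu_y<1/4$.

Now take a chain whose terminal has $w\le2$. Let $y'$ be its first hub after the source with $w_{y'}\le2$, and let $y$ be the preceding hub. By (G3),
$$\mu_y\,\partial_ug_y+\mu_{y'}\,\partial_wg_{y'}\le-\mu_y.$$
So either $\mu_y<1/4$, or this wire contributes at least $1/16$ to (11). There are thus at most $C\delta^2M$ such chains, out of at least $M/(3T)$. Their proportion is at most $CT\delta^2$, which is at most $1/4$ if $c_1$ is small enough. ∎

For the next step we use the coordinates of Section III-B. Let $\mathbf J$ copy a base vector into every layer, with all second components zero, and let $\mathbf J'$ do the same for multipliers. Then $\mathbf J^\top\mathbf J=M\mathbf I$ and $\mathbf J'^\top\mathbf J'=M\mathbf I$. The construction and Lemma 4 give
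$$\mathbf A_1\mathbf J=\mathbf J'\mathbf A_0,\quad\mathbf A_1^\top\mathbf J'=\mathbf J\mathbf A_0^\top,\quad\mathbf A_2\mathbf J=\mathbf 0,\quad\nabla\hat F(\mathbf{Jx})=\mathbf J\nabla F_0(\mathbf x). \tag{12}$$

Call a pair $(c,v)$ *aligned* if the vector $W$ at the terminal of chain $c$ in layer $v$ is nonzero and makes an angle less than $\pi/3$ with $e_0$. In the coordinates of Section III-C, the angle is measured from $e_{k_{c,v}}$.

**Proposition 2:** Let $b,n,T,\delta$ be as in Proposition 1, with $b\le1/(2L_0)$, and put $\eta=\delta/(4L_0)$. Suppose that
$$\hat{\mathbf p}=\nabla\hat F(\hat{\mathbf x})-\hat{\mathbf A}^\top\hat{\boldsymbol\lambda},\qquad\hat{\mathbf q}=\hat{\mathbf A}\hat{\mathbf x}+b\hat{\boldsymbol\lambda}$$
both have norm at most $\eta M$. Then at least half of all pairs $(c,v)$ are aligned.

*Proof:* Let $\mathbf x=\mathbf J^\top\hat{\mathbf x}/M$ and $\mathbf d=\hat{\mathbf x}-\mathbf{Jx}$, so that $\mathbf d$ is orthogonal to the range of $\mathbf J$. Apply the first inequality of (2) to the flows and first components, and the second to the second components. This gives
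$$\|\mathbf d\|\le\|\mathbf A_2\mathbf d\|\le\|\hat{\mathbf A}\mathbf d\|.$$
By (12), both $\hat{\mathbf A}^\top\hat{\mathbf A}\mathbf{Jx}$ and $\nabla\hat F(\mathbf{Jx})$ are orthogonal to $\mathbf d$. Hence
$$\begin{aligned}\|\hat{\mathbf A}\mathbf d\|^2&=\langle\hat{\mathbf q},\hat{\mathbf A}\mathbf d\rangle-b\langle\nabla\hat F(\hat{\mathbf x})-\nabla\hat F(\mathbf{Jx})-\hat{\mathbf p},\ \mathbf d\rangle\\&\le(1+b)\eta M\|\hat{\mathbf A}\mathbf d\|+bL_0\|\hat{\mathbf A}\mathbf d\|^2.\end{aligned}$$
Since $b\le bL_0\le1/2$, it follows that $\|\mathbf d\|\le3\eta M$.

Let $\hat{\boldsymbol\lambda}_1$ and $\hat{\mathbf q}_1$ be the blocks belonging to $\mathbf A_1$, and set $\boldsymbol\lambda=\mathbf J'^\top\hat{\boldsymbol\lambda}_1/M$. By (12),
$$\nabla F_0(\mathbf x)-\mathbf A_0^\top\boldsymbol\lambda=\tfrac1M\mathbf J^\top\big(\hat{\mathbf p}+\nabla\hat F(\mathbf{Jx})-\nabla\hat F(\hat{\mathbf x})\big),\qquad\mathbf A_0\mathbf x+b\boldsymbol\lambda=\tfrac1M\mathbf J'^\top\hat{\mathbf q}_1.$$
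Both vectors have norm at most $(1+3L_0)\eta\sqrt M\le\delta\sqrt M$. By Proposition 1, at least three quarters of the chains have terminal value $w>2$ in $\mathbf x$.

If $c$ is such a chain and $(c,v)$ is not aligned, then $\|W-we_0\|\ge w\sin(\pi/3)>1$. There are at most $\|\mathbf d\|^2\le\delta^2M^2$ such pairs. The total number of pairs is at least $M^2/(3T)$, so their proportion is at most $3T\delta^2\le1/4$. ∎

**Proposition 3:** Let $r<nT$, and run any algorithm on the random instance of Section III-C. The probability that its output after $r$ rounds aligns at least half of the pairs is at most $6^{2r+5}/M$.

*Proof:* Fix the seed, and consider the terminal of chain $c$ in layer $v$. By (3), it sees no source of chain $c$ in any layer. By (8), its view depends on the labels of chain $c$ only through the differences
$$k_{c,v'}-\tau_{v'v''}k_{c,v''}$$
on edges in the ball of radius $r+1$ around $v$ in $\mathcal X$.

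This ball induces a tree, because the girth exceeds $2r+3$. On a tree, labelings correspond bijectively to the choice of a root label and of all edge differences. Labels of other chains are independent of those of $c$. Therefore $k_{c,v}$ is uniform and independent of the terminal's view. The three open sectors of half-angle $\pi/3$ around $e_0,e_1,e_2$ are disjoint, so $(c,v)$ is aligned with probability at most $1/3$.

Let $Y_v\in[0,1]$ be the proportion of chains aligned in layer $v$. It depends only on labels in layers within distance $r+1$ of $v$. Thus $Y_v$ and $Y_{v'}$ are independent when $\operatorname{dist}(v,v')>2r+2$. The average of the $Y_v$ has mean at most $1/3$ and variance at most $6^{2r+3}/M$. Chebyshev's inequality, followed by averaging over the seed, proves the claim. ∎

**Theorem 1:** There are absolute constants $c_0,\epsilon_0>0$ such that the following holds. Let $0<\epsilon\le\epsilon_0$, $0\le\beta\le1$, $0<\theta<1$, and
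$$R=\left\lfloor\frac{c_0}{\epsilon^2(\epsilon+\sqrt\beta)}\right\rfloor.$$
There are a connected graph and a random instance on it satisfying Assumptions 1 and 2, with 1-smooth $f_i$, $n_i\le10$ and $\mathcal C_e=\{0\}$, that have this property: for every decentralized algorithm, the probability that any of its outputs in rounds $0,\dots,R$ is an $(\epsilon,\beta)$-point is at most $\theta$.

*Proof:* Set
$$b=\frac\beta{2L_0},\quad\eta=2L_0\epsilon,\quad\delta=4L_0\eta,\quad n=\left\lfloor\frac1{\delta+\sqrt b}\right\rfloor,\quad T=\left\lfloor\frac{c_1}{\delta^2}\right\rfloor.$$
Since $b\le1/2$, a small enough $\epsilon_0$ ensures $\delta\le1$ and $n,T\ge1$. The conditions of Propositions 1 and 2 then hold. Moreover, $nT\ge c_1/(4\delta^2(\delta+\sqrt b))$, so $R<nT$ if $c_0$ is small enough. Choose $\mathcal X$ with girth greater than $4nT$ and with $M\ge(R+1)6^{2R+5}/\theta$.

Take the constraints and objective $\hat F$ of Section III-C, and rescale the objective to
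$$F(\mathbf x)=\frac{\hat F(M\mathbf x)}{2L_0M^2}.$$
The local functions are coercive and 1-smooth, and (7) gives $F(\mathbf 0)-\inf F\le1$.

Let $(\mathbf x,\mathbf 0,\boldsymbol\lambda)$ be an $(\epsilon,\beta)$-point. Then $\hat{\mathbf x}=M\mathbf x$ and $\hat{\boldsymbol\lambda}=2L_0M\boldsymbol\lambda$ satisfy $\|\hat{\mathbf p}\|\le\eta M$ and $\|\hat{\mathbf q}\|\le\epsilon M\le\eta M$. By Proposition 2, at least half of the pairs are aligned. The rescaling does not depend on the labels, so Proposition 3 applies in each round. A union bound over the $R+1$ rounds completes the proof. ∎

**Remark 2:** These instances satisfy the standing assumptions of [1] on the problem. In particular, a KKT point exists, since a smooth coercive function is minimized over a subspace. Theorem 1 also covers the best-iterate form of guarantee used there.

Fix $\beta\in(0,1]$, and suppose that PPG-ADMM, started at zero with parameters common to the class, needs at most $\zeta^2/\epsilon^2$ iterations for all these instances and all $\epsilon$. Letting $\epsilon\to0$ in Theorem 1 gives $\zeta^2=\Omega(\beta^{-1/2})$. So $\zeta$ cannot be treated as a constant when $\beta=1/K$. This concerns guarantees that are uniform over the class, and it does not exclude faster convergence on a fixed instance.

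The next result shows that Theorem 1 is tight.

**Theorem 2:** Let $0<\epsilon\le1$ and $0\le\beta\le1$. Under Assumptions 1 and 2, there is an algorithm that outputs an $(\epsilon,\beta)$-point with probability at least $1/2$ after $\mathcal O(\epsilon^{-2}(\epsilon+\sqrt\beta)^{-1})$ rounds.

*Proof:* Let $\beta'=\max\{\beta,\epsilon^2/2\}$, and define
$$\psi(\mathbf x)=\frac{\operatorname{dist}(\mathbf{Ax},\mathcal C)^2}{2\beta'},\qquad\Psi=F+\psi,\qquad\Psi_{\mathbf a}=\Psi+\|\cdot-\mathbf a\|^2.$$
Since $\|\mathbf A\|^2\le28$, the convex function $\psi$ is $\ell$-smooth with $\ell=28/\beta'$. The function $F+\|\cdot-\mathbf a\|^2$ is separable and 1-strongly convex. One FISTA step on $\Psi_{\mathbf a}$ therefore takes one round. By Lemma 2 and strong convexity, a *block* of $\lceil4\sqrt\ell\rceil$ steps divides the optimality gap by at least 4.

Let $\mathbf a^0=\mathbf 0$, and obtain $\mathbf a^{k+1}$ by one block on $\Psi_{\mathbf a^k}$ started at $\mathbf a^k$. With $\gamma_k=\Psi(\mathbf a^k)-\min\Psi_{\mathbf a^k}$, we have
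$$\Psi(\mathbf a^{k+1})\le\Psi(\mathbf a^k)-\tfrac34\gamma_k,$$
so $\sum_k\gamma_k\le4/3$. Use the seed to choose $k$ uniformly from $\{0,\dots,K-1\}$, where $K=\lceil192/\epsilon^2\rceil$. By Markov's inequality, $\gamma_k\le\epsilon^2/72$ with probability at least $1/2$.

From $\mathbf a=\mathbf a^k$, run $\lceil\log_4\ell\rceil$ blocks on $\Psi_{\mathbf a}$ to reach a point $\mathbf y$ with gap at most $\gamma_k/\ell$. Let $\mathbf x$ be the result of one further proximal gradient step, with step size $1/\ell$. This step decreases $\Psi_{\mathbf a}$ by at least $\frac\ell2\|\mathbf x-\mathbf y\|^2$. Hence
$$\operatorname{dist}(\mathbf 0,\partial\Psi_{\mathbf a}(\mathbf x))\le2\ell\|\mathbf x-\mathbf y\|\le2\sqrt{2\gamma_k}.$$
Both $\mathbf x$ and $\mathbf a$ are within $\sqrt{2\gamma_k}$ of the minimizer of $\Psi_{\mathbf a}$. On the event above, it follows that $\operatorname{dist}(\mathbf 0,\partial\Psi(\mathbf x))\le6\sqrt{2\gamma_k}\le\epsilon$.

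Output $\mathbf x$ with $\mathbf z=-\operatorname{proj}_{\mathcal C}(\mathbf{Ax})$ and $\boldsymbol\lambda=-(\mathbf{Ax}+\mathbf z)/\beta'$. Then $\nabla\psi(\mathbf x)=-\mathbf A^\top\boldsymbol\lambda$ and $\boldsymbol\lambda\in\partial H(\mathbf z)$, which gives the first two conditions of Definition 1. The third residual is $(1-\beta/\beta')\|\mathbf{Ax}+\mathbf z\|$. It vanishes if $\beta'=\beta$. Otherwise, $\Psi(\mathbf x)\le\Psi(\mathbf 0)$ gives $\|\mathbf{Ax}+\mathbf z\|^2\le2\beta'=\epsilon^2$.

The number of rounds is $\mathcal O((K+\log\ell)\sqrt\ell)$, as claimed. ∎

## V. Application: Rings and Planar Networks

Theorem 1 relies on expansion. On networks that can be cut into small clusters with few boundary agents, exchanging whole functions improves the exponent. The algorithm below solves nonconvex subproblems globally, so it is a statement about communication only.

**Theorem 3:** Let $\beta=0$ and $0<\epsilon\le1/10$, and consider algorithms that succeed with probability at least $1/2$ under Assumptions 1 and 2.

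(i) On a graph satisfying Lemma 3 with parameter $\alpha\ge1$, $\mathcal O(\alpha\epsilon^{-2}\log(\alpha/\epsilon))$ rounds suffice. On planar graphs this is $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$.

(ii) On rings, $\Omega(\epsilon^{-2})$ rounds are necessary in the worst case, even for scalar consensus with convex quadratic objectives.

*Proof:* (i) **Weighted Cluster Problems.** Use the seed to draw the partition of Lemma 3 for an integer $D$. Let $t_i$ be the distance from $i$ to the complement of its cluster, truncated at $D$. For an edge $e=(i,j)$ inside a cluster, put
$$z_e=-\operatorname{proj}_{\mathcal C_e}(A_{ij}x_i+A_{ji}x_j),\qquad r_e=A_{ij}x_i+A_{ji}x_j+z_e.$$
Let $\mathbf x$ minimize the coercive function
$$\sum_i\frac{f_i(x_i)}{t_i}+\frac{E(\mathbf x)}2,\qquad E(\mathbf x)=\sum_{e\text{ inside}}\|r_e\|^2+\sum_{(i,j)\text{ cut}}\big(\|A_{ij}x_i\|^2+\|A_{ji}x_j\|^2\big).$$
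This problem separates over clusters, so it can be solved after $D$ rounds with a common rule for breaking ties. Comparison with $\mathbf x=\mathbf 0$ gives
$$E(\mathbf x)\le2\sum_i\frac{f_i(0)-\inf f_i}{t_i}.$$

Set $\lambda_e=-\min\{t_i,t_j\}\,r_e$ inside clusters, and $z_e=\lambda_e=0$ on cut edges. Then $\boldsymbol\lambda\in\partial H(\mathbf z)$ and $\|\mathbf{Ax}+\mathbf z\|^2\le2E(\mathbf x)$. Endpoints of cut edges have $t_i=1$. The optimality condition at $i$ therefore shows that $\partial f_i(x_i)-(\mathbf A^\top\boldsymbol\lambda)_i$ contains
$$\sum_{j:\,e=(i,j)\text{ inside}}(\min\{t_i,t_j\}-t_i)A_{ij}^\top r_e-\sum_{j:\,(i,j)\text{ cut}}A_{ij}^\top A_{ij}x_i.$$
Neighbors in a cluster satisfy $|t_i-t_j|\le1$, and there are at most 14 terms. So the total squared stationarity residual is at most $28E(\mathbf x)$.

Finally, Lemma 3 gives
$$\mathbb E\frac1{t_i}=\frac1D+\sum_{t=1}^{D-1}\frac{\mathbb P(t_i\le t)}{t(t+1)}\le\frac{1+\alpha\ln D}D.$$
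Thus $\mathbb E[28E(\mathbf x)]\le56(1+\alpha\ln D)/D\le\epsilon^2/2$ for some $D=\mathcal O(\alpha\epsilon^{-2}\log(\alpha/\epsilon))$. Markov's inequality proves (i).

(ii) **Two Hidden Signs.** Let $m$ be the largest integer below $1/(60\epsilon^2)$. Take a ring of $6m$ agents with constraints $r_i:=x_i-x_{i+1}=0$, and split it into two arcs of $3m$ agents. Each arc receives an independent uniform sign $\vartheta$. Its middle $m$ agents have $f_i(x)=(x-\vartheta)^2/(2m)$, and the others have $f_i(x)=x^2/(2m)$. The gap is 1.

Fix the seed and a number of rounds less than $m$. Number one arc $1,\dots,3m$, and let $p_i=f_i'(x_i)-\lambda_i+\lambda_{i-1}$. The vector $(p_1,\dots,p_{3m},r_1,\dots,r_{3m-1})$ depends only on the sign of this arc, while $x_1$, $\lambda_0$ and $\lambda_{3m}$ depend on neither sign.

Write $[\cdot]$ for half the difference between the values at $\vartheta=1$ and $\vartheta=-1$. Summing over the arc gives
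$$\sum_i[p_i]=\frac1m\sum_i[x_i]-1,\qquad|[x_i]|\le\sqrt{3m}\,\|[\mathbf r]\|.$$
Hence
$$1\le\sqrt{3m}\,\big(\|[\mathbf p]\|+3\|[\mathbf r]\|\big)\le\sqrt{30m}\,\|([\mathbf p],[\mathbf r])\|.$$
For at least one sign, the squared residual on this arc is therefore at least $1/(30m)>2\epsilon^2$. The same holds for the other arc, so the algorithm fails with probability at least $3/4$. ∎

**Remark 3:** The networks in Theorem 1 are very large, and this cannot be avoided. With $\alpha=\mathcal O(\log N)$, Theorem 3(i) shows that a network requiring $\Omega(\epsilon^{-3})$ rounds for $\epsilon$-KKT points must have $\log N=\Omega(\epsilon^{-1}/\log(1/\epsilon))$.

## VI. Conclusion

Under Assumptions 1 and 2, the worst-case round complexity of $(\epsilon,\beta)$-points of partial consensus problems is $\Theta(\epsilon^{-2}(\epsilon+\sqrt\beta)^{-1})$ for $\beta\in[0,1]$. The exponent 2 of PPG-ADMM is thus optimal among all decentralized algorithms for a fixed positive perturbation. Removing the perturbation costs a further factor $1/\epsilon$ on general bounded-degree networks, while $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ rounds suffice on planar ones. The construction uses edge maps other than $\pm\mathbf I$, and we do not determine whether the same lower bound holds for standard consensus with messages of unlimited length.
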